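# The Sharp Rate of Wasserstein Regularization for 0-1 Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the 0-1 loss, Wasserstein distributionally robust optimization (DRO) penalizes a power of the density on the decision boundary. We ask whether this penalty can learn a decision boundary without a hypothesis class. For a Bayes boundary of smoothness $\beta\in(1,2]$ in dimension $d\ge2$, we determine, up to logarithms, the best uniform accuracy of $p$-Wasserstein DRO over all measurable classifiers. If $d<(3\beta-1)p/(p+2)$, every solution at an explicit radius attains the exact minimax rate. Above this dimension, every radius, even one chosen from the data, loses a power of the sample size. The proof bends the classifier together with the sample, and then restores the law of the sample by resampling.

*Key words:* zero-one loss; Wasserstein DRO; decision boundary; minimax rate; radius selection

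## 1. Introduction

Let $\mathbb P_n$ be the empirical distribution of $n$ labeled observations. Identify a set $E$ with the classifier that predicts $+1$ on $E$ and $-1$ elsewhere. We study

$$\min_{E\ \text{Borel}}\ \ \sup_{\mathbb Q:\,\mathcal W_p(\mathbb Q,\mathbb P_n)\le\rho}\ \mathbb Q\big(E\text{ misclassifies }(X,Y)\big),\tag{P}$$

where $p\in[1,\infty)$ and transport changes features but not labels.

Yang and Gao [17] showed that, for a fixed $E$, the inner supremum is approximately the empirical error plus a multiple of $(\rho\,\mathfrak g)^{p/(p+1)}$. Here $\mathfrak g$ is the data density integrated over $\partial E$. This identifies the regularizer, but leaves open whether it leads to good decisions. Problem (P) isolates that question, since nothing else in it prevents overfitting.

**Theorem (Informal).** *Suppose the class densities are Lipschitz and cross transversally along a hypersurface of smoothness $\beta\in(1,2]$. With the best radius, the worst-case distance from the boundary of a solution of (P) to the Bayes boundary is, up to logarithms,*

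$$\max\Big\{n^{-\frac{\beta}{3\beta+d-1}},\ \ n^{-\frac{\beta}{2d}\cdot\frac p{p+1}}\Big\}.$$

*The first term is the minimax rate. Thus (P) attains the minimax exponent if and only if*

$$d\le d_*:=\frac{(3\beta-1)p}{p+2}.$$

The two terms have different origins.

(I) The regularizer acts as a surface tension of strength $\tau=\rho^{p/(p+1)}$, which pools labels along the boundary over distance $\sqrt\tau$. Balancing the resulting bias and noise gives the first term.

(II) A radius much smaller than $n^{-1/d}$ lets the classifier memorize the sample. Because of the exponent $p/(p+1)$, the weakest tension that avoids this is $n^{-p/((p+1)d)}$. When $d>d_*$, this tension already oversmooths.

The main difficulty is that the available uniform approximation of the empirical objective is much coarser than the differences of objective values that locate the boundary. We therefore compare the empirical problem with a second empirical problem having the same law.

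### 1.1. Related Literature

Duality for Wasserstein DRO is developed in [1, 6, 14], and its use with the 0-1 loss in [9, 11, 17]. The guarantees of [5] concern continuous losses in classes of controlled complexity. For (P), the usual argument [14] takes $\rho\approx n^{-1/d}$ and bounds the excess error by order $\rho^{p/(p+1)}$. For $\beta=2$ and $d\ge d_*$, our bound at that radius is its square.

For $p=\infty$, robustness is a nonlocal perimeter penalty [2], which $\Gamma$-converges to a weighted perimeter [3]. Morris and Murray [15] prove Hausdorff convergence of population solutions to the Bayes classifier. Morris, Murray and Stinson [16] obtain rates and transfer them to an empirical problem, using up to $\varepsilon^{-3d}$ samples at budget $\varepsilon$. Consistency and overfitting for graph total variation are studied in [7]. Minimax rates with other estimators appear in [13] for smooth boundaries and in [18] for adversarial risk. We know of no earlier sharp rate for the solutions of (P).

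From Dembin, Elboim, Hadas and Peled [4] we borrow the idea of comparing optimal values before and after a law-preserving change of the disorder, using conditional concentration at dyadic scales. Their surfaces are graphs with a quadratic energy and an exact shear symmetry, none of which is available here. We replace the shear by the Kirchhoff–Love bending field of plate theory, combined with resampling.

Section 2 gives the model. Sections 3 and 4 treat a fixed dual multiplier and a fixed radius. Section 5 derives the radius rule, and Section 6 concludes. The proofs are in the Appendix.

## 2. Duality and the Statistical Model

Features lie in the flat torus $\mathbb T^d$, $d\ge2$, with the Euclidean distance. For a set $E$ and $\tau>0$, define

$$m_E=\operatorname{dist}(\cdot,E^c)-\operatorname{dist}(\cdot,E),\qquad v_E=\operatorname{sgn}(m_E)\min\{|m_E|/\tau,1\}^p,$$

$$\ell_{E,\tau}(x,y)=1-(y\,v_E(x))_+ .$$

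Strong duality [1, 6, 17], with multiplier $\tau^{-p}$, shows that the objective of (P) equals

$$\inf_{\tau>0}\big\{(\rho/\tau)^p+\mathbb P_n\ell_{E,\tau}\big\}.\tag{D}$$

Consequently, a solution of (P) with optimal dual parameter $\tau$ also solves

$$\min_E\ \mathbb P_n\ell_{E,\tau}.\tag{D$_\tau$}$$

Both problems have solutions by the Arzelà–Ascoli theorem, because the set $\{m>0\}$ has margins at least $|m|$ whenever $m$ is 1-Lipschitz. Our results hold for all solutions.

The observations are i.i.d. from $\mathbb P(dx,y)=f_y(x)\,dx$, $y=\pm1$. Write $f_\pm=f\pm g$. The Bayes set is $E_*=\{g>0\}$, with boundary $\Sigma$ and error $R_*=\frac12-\int|g|$. Put $s=-m_{E_*}$.

**Assumption 1.** The boundary $\Sigma$ is nonempty, and:

(I) $f_\pm$ are $\Lambda$-Lipschitz with values in $[1/\Lambda,\Lambda]$;

(II) $|g|\ge|s|/\Lambda$;

(III) each $z\in\Sigma$ has a unit vector $\nu_z$ such that $|\nabla s(x)-\nu_z|\le\Lambda|x-z|^{\beta-1}$ for almost every $x$.

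Condition (III) holds, for some $\Lambda$, whenever $E_*$ is a $C^{1,\beta-1}$ domain. Let $\mathcal M_\beta(\Lambda)$ be the class of such distributions. We measure accuracy by

$$\mathsf D(E)=\sup\{\operatorname{dist}(x,\Sigma):x\in E\triangle E_*\}.$$

The excess classification error is $2\int_{E\triangle E_*}|g|\le C\,\mathsf D(E)^2$. Throughout, $c,C,K$ are positive constants depending only on $(d,p,\beta,\Lambda)$, and $n$ is sufficiently large in terms of these parameters.

**Lemma 1.** *With probability at least $1-Cn^{-2}$, for all $\tau\ge n^{-1/d}\log n$,*

$$c\min\{\tau,1\}\le\min_E\mathbb P_n\ell_{E,\tau}-R_*\le C\tau .$$

## 3. Regularization Effect when the Multiplier is Fixed

A heuristic explains the result. If the boundary is a graph $u$, then (D$_\tau$) resembles minimizing $\int\tau|\nabla u|^2+(u-u_*)^2$ plus noise. This smooths at length $\sqrt\tau$, with bias $\tau^{\beta/2}$. Displacing a patch of area $A=\tau^{(d-1)/2}$ by $H$ costs $H^2A$, and can gain $\sqrt{HA\log n/n}$ from noise. This suggests the error

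$$\Delta_n(\tau):=\tau^{\beta/2}+\Big(\frac{\log n}{n\,\tau^{(d-1)/2}}\Big)^{1/3}.$$

The prediction holds down to nearly the spacing of the sample, although solutions need not be graphs. The proof is in Appendix EC.2.

**Theorem 1.** *Let $\mathbb P\in\mathcal M_\beta(\Lambda)$. With probability at least $1-Cn^{-2}$, for every $\tau\in[n^{-1/d}\log^3n,\,1]$, every solution $E$ of (D$_\tau$) satisfies*

$$\mathsf D(E)\le K\Delta_n(\tau).$$

## 4. Regularization Effect when the Radius is Fixed

Lemma 1 locates the optimal parameter in (D), which transfers Theorem 1 to (P).

**Theorem 2.** *Let $\mathbb P\in\mathcal M_\beta(\Lambda)$. With probability at least $1-Cn^{-2}$, for every $\rho\in[n^{-1/d}\log n,\,1]$, every solution $E$ of (P) satisfies*

$$\mathsf D(E)\le K\Delta_n\big(\rho^{p/(p+1)}\big).$$

There are two obstructions to doing better. The first applies to all estimators, and the second is specific to (P).

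**Theorem 3.** *Let $\Lambda$ be sufficiently large.*

(I) *For every estimator $\hat E$ there is $\mathbb P\in\mathcal M_\beta(\Lambda)$ such that, with probability at least $1/2$,*

$$\mathsf D(\hat E)\ge c\,(\log n/n)^{\beta/(3\beta+d-1)}.$$

(II) *Suppose $d>d_*$. For each large $n$ there is $\mathbb P\in\mathcal M_\beta(\Lambda)$ such that, with probability at least $1/2$, for all $\rho>0$ and all solutions $E$ of (P),*

$$\mathsf D(E)\ge c\,n^{-\frac{\beta p}{2(p+1)d}}.$$

Both theorems are proved in Appendix EC.3.

## 5. Implications for Choosing the Radius

Substitution in Theorem 2, and comparison with Theorem 3, give the following rule.

**Corollary 1.** *Set*

$$\rho_n=\max\Big\{(\log n/n)^{\frac{2(p+1)}{p(3\beta+d-1)}},\ n^{-1/d}\log n\Big\}.$$

*If $d<d_*$, problem (P) is minimax optimal for $\mathsf D$ up to a constant. If $d=d_*$, it is optimal up to a logarithmic factor. If $d>d_*$, it is polynomially suboptimal, and no rule for the radius improves its worst-case rate by more than a logarithmic factor.*

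For $d\le d_*$, the excess error is at most $n^{-2\beta/(3\beta+d-1)}$ up to logarithms. This is the exponent obtained in [13] by minimizing over a prescribed class of smooth sets.

**Table 1.** Exponent $r$ in the best rate $n^{-r}$ for $\mathsf D$, when $\beta=2$.

| $d$ | (P), $p=1$ | (P), $p=2$ | Minimax | Orders attaining the minimax exponent |
|---|---|---|---|---|
| 2 | $1/4$ | $2/7$ | $2/7$ | $p\ge4/3$ |
| 3 | $1/6$ | $2/9$ | $1/4$ | $p\ge3$ |
| 4 | $1/8$ | $1/6$ | $2/9$ | $p\ge8$ |
| 5 | $1/10$ | $2/15$ | $1/5$ | no finite $p$ |

Tuning the multiplier can be strictly better than tuning the radius. By Theorem 1, (D$_\tau$) attains the minimax exponent whenever $d\le3\beta-1$, for every $p$. When $d_*<d\le3\beta-1$, no radius does so.

## 6. Concluding Remarks

The Wasserstein regularizer of the 0-1 loss suffices for rate-optimal boundary estimation exactly up to the dimension $d_*$. The constant $K$ comes from a compactness argument and is not explicit. Theorem 3(II) concerns uniform accuracy, and we claim no matching lower bound for excess error. We have not treated $p=\infty$, other norms, or adaptation to unknown $\beta$.

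## Appendix EC.1: Proofs for Section 2

Write $k=d-1$ and $c_p=2p/(p+1)$. Let $|U|$ denote volume and $U^r$ the open $r$-neighborhood of $U$. We suppress $\tau$ from the notation, and also $E$ when it is clear.

Put $q_E=1-|v_E|$, and call $N_E=\{|m_E|<2\tau\}$ the *collar* of $E$. Since $\ell_E=\frac12(1+q_E-yv_E)$,

$$\mathbb P\ell_E=\tfrac12+\int fq_E-\int gv_E=R_*+\mathcal I(E),\qquad \mathcal I(E):=\int fq_E+\int|g|\,|v_E-\operatorname{sgn}g|.\tag{1}$$

Assumption 1(III) gives

$$|s(x)-\nu_z\cdot(x-z)|\le\Lambda|x-z|^\beta.\tag{2}$$

In a ball of radius $c$ about $z$, the function $s$ increases along $\nu_z$ with slope at least $1/2$. Hence $|\{|s|<r\}|\le Cr$.

The following is a local form of Kneser's inequality [10].

**Lemma EC.1.** *For a Borel set $U$ and an interval $I\subset[0,2\tau]$,*

$$|\{x\in U:|m|\in I\}|\le4^d\,|\{x\in U^{2\tau}:|m|\in I/4\}|.$$

*In particular, $|N_E\cap U|\le C\int_{U^{2\tau}}q_E$.*

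*Proof.* Lift periodically to $\mathbb R^d$. Let $\pi x$ be a nearest point of $\partial E$, chosen periodically, and set $Tx=\pi x+(x-\pi x)/4$. Then $|m(Tx)|=|m(x)|/4$. Nearest points satisfy $(\pi x-\pi\tilde x)\cdot(x-\tilde x)\ge0$, so $T$ has a 4-Lipschitz inverse. This proves the first claim. The second follows because $q\ge1/2$ where $|m|\le\tau/2$. ∎

We use the following theorem of [8]. For a density on $(0,1)^d$ bounded above and below, $d\ge2$, with probability $1-O(n^{-2})$ there is a map transporting it to its empirical measure with displacement at most $C(\log n)^{3/4}n^{-1/d}$.

Apply this to each class, and apply Hoeffding's inequality to the class counts. Set

$$w=C(\log n)^{3/4}n^{-1/d},\qquad\theta=w/\tau .$$

On an event $\Omega_1$ of probability at least $1-Cn^{-2}$, for all bounded Borel $h$,

$$\mathbb P_nh=\sum_y\pi_y\int h(T_yx,y)f_y(x)\,dx,\qquad|T_yx-x|\le w,\quad|\pi_y-1|\le w.\tag{3}$$

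Therefore

$$|(\mathbb P_n-\mathbb P)h|\le C\sum_y\int\Big(\operatorname*{osc}_{\bar B(x,w)}h(\cdot,y)+w|h(x,y)|\Big)dx.\tag{4}$$

For $\tau\ge w$, the oscillation of $\ell_E$ in (4) is at most $C\theta\mathbf 1_{N_E}$. Suppose that $E$ solves (D$_\tau$) and that $E'$ agrees with $E$ outside $U$. Then $v_E=v_{E'}$ outside $U^\tau$, and (1) and (4) give

$$\int_{U^{2\tau}}f(q_E-q_{E'})\le\int g(v_E-v_{E'})+Cw\int|v_E-v_{E'}|+C\theta\,|(N_E\cup N_{E'})\cap U^{2\tau}|.\tag{5}$$

*Proof of Lemma 1.* By monotonicity in $\tau$, it suffices to treat $\tau\le1$. On $\Omega_1$, (4) and Lemma EC.1 give

$$|(\mathbb P_n-\mathbb P)\ell_E|\le C\theta(\mathcal I(E)+\tau),$$

where $\theta=o(1)$. Also $\mathcal I(E_*)\le C\tau$. It remains to show that $\mathcal I(E)\ge c\tau$ for every $E$.

By (2), both $E_*$ and its complement contain a ball of radius $c$ on which $|g|\ge c$. Thus $\mathcal I(E)\ge c$ unless $|E|$ and $|E^c|$ both exceed a fixed constant. In that case, let $h$ be $2m/\tau$ truncated to $[-1,1]$, so that $\int|\nabla h|\le4\tau^{-1}\int q$. Either $\int q\ge c$, or $h$ takes each value $\pm1$ on a set of volume at least $c$. In the latter case, Poincaré's inequality gives $\int q\ge c\tau$. ∎

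The proof also shows that solutions of (D$_\tau$) with $n^{-1/d}\log n\le\tau\le1$ satisfy

$$\mathcal I(E)+|N_E|\le C\tau.\tag{6}$$

## Appendix EC.2: Proofs for Section 3

### EC.2.1. Deforming and resampling

Let $\Phi$ be a deterministic smooth diffeomorphism of $\mathbb T^d$, equal to the identity outside a closed set $\mathcal B$ with $|\mathcal B|\ge\log n/n$. It acts on labeled points through their features. Define

$$\delta_\Phi h=(h\circ\Phi)\,|\det\nabla\Phi|-h,\qquad a(x,y)=1+\frac{\delta_\Phi f_y(x)}{f_y(x)} .$$

Fix a deterministic function $\ell^0(x,y)$ with values in $[0,1]$.

**Lemma EC.2.** *With probability at least $1-n^{-d-4}$, the following holds. For every $\tau\in[1/n,1]$, every solution $E$ of (D$_\tau$), and every function $e\ge0$ with $\ell_{\Phi(E)}\circ\Phi\le\ell_E+e$,*

$$\begin{aligned}0\le{}&\mathbb P_ne+\mathbb P[(a-1)_+e]+\int q\,\delta_\Phi f-\int v\,\delta_\Phi g\\&+(\mathbb P-\mathbb P_n)\big[(1-a)_+(\ell_E-\ell^0)\big]+C\sqrt{|\mathcal B|\log n/n}.\end{aligned}\tag{7}$$

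*Proof.* Independently for each observation $Z_i$, keep it with probability $\min\{a(Z_i),1\}$. Otherwise replace it by a draw from the normalization of $(a-1)_+\mathbb P$. Then apply $\Phi$, obtaining $Z_i'$. Since $\mathbb Pa=1$ and $\Phi_\#(a\mathbb P)=\mathbb P$, the sample $Z'$ is again i.i.d. from $\mathbb P$.

The two samples have the same indices in $\mathcal B$ and the same observations outside it. Conditionally on this information, each is i.i.d. within $\mathcal B$, with the same law.

Let $G_\tau$ be the optimal value of (D$_\tau$). It changes by at most $1/n$ when one observation changes, and it is $p$-Lipschitz in $\log\tau$. Apply Chernoff's bound to the number of indices in $\mathcal B$, and then McDiarmid's inequality conditionally, on a grid of mesh $1/n$ in $\log\tau$. With probability at least $1-n^{-d-6}$,

$$\sup_\tau|G_\tau(Z)-G_\tau(Z')|\le\varsigma:=C\sqrt{|\mathcal B|\log n/n}.$$

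By Markov's inequality, outside a set of samples $Z$ of probability $n^{-d-5}$, the conditional failure probability is at most $1/n$. For the remaining $Z$, and all $\tau$ and $E$ as in the statement,

$$\mathbb P_n\ell_E\le\mathbb E[G_\tau(Z')\mid Z]+2\varsigma .$$

Use $\Phi(E)$ as a competitor for $Z'$, and write $\tilde\ell=\ell_{\Phi(E)}\circ\Phi\in[0,1]$. This gives

$$\mathbb E[G_\tau(Z')\mid Z]\le\mathbb P_n[\min\{a,1\}\tilde\ell]+\mathbb P[(a-1)_+\tilde\ell]+|(\mathbb P_n-\mathbb P)(1-a)_+|.$$

Insert $\tilde\ell\le\ell_E+e$. By Bernstein's inequality, the empirical deviations of $(1-a)_+$ and $(1-a)_+\ell^0$ are at most $\varsigma$ with the required probability. Finally, $\int\delta_\Phi f=0$ implies $\mathbb P[(a-1)\ell_E]=\int q\,\delta_\Phi f-\int v\,\delta_\Phi g$. Rearranging proves (7). ∎

### EC.2.2. Bending at one scale

Use orthonormal coordinates $x=(x',x_d)$ about some origin. Fix a smooth, radially decreasing probability density $\eta$ on $\mathbb R^k$, positive exactly on the open unit ball. Put $\eta_L=L^{-k}\eta(\cdot/L)$.

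Let $\phi_1$ be the radial solution of $\Delta\phi_1=\eta_2-\eta_1$ that vanishes for $|x'|\ge2$. It is positive for $|x'|<2$, because $\int_{|x'|<r}(\eta_2-\eta_1)<0$ for $0<r<2$.

Fix smooth cutoffs $\chi,\zeta$ with values in $[0,1]$. Take $\chi=1$ for $|x'|\le2$ and $\chi=0$ for $|x'|\ge3$. Take $\zeta=1$ on $[-3,3]$ and $\zeta=0$ outside $[-4,4]$. Given $H,L,t>0$, set

$$\phi=\phi_1(x'/L),\qquad\kappa=3\|\nabla^2\phi_1\|_\infty HL^{-2}\chi(x'/L),$$

$$\Phi=\mathrm{id}+tV,\qquad V=\zeta(x_d/H)\,\big(x_d\nabla\phi,\ -\phi-x_d\kappa\big).\tag{8}$$

Take $\mathcal B=\{|x'|\le3L,\ |x_d|\le4H\}$, and $\ell^0=\mathbf 1\{yx_d>0\}$ on $\mathcal B$. The term $\kappa$ makes the vertical direction the most compressed one, so we will not need to control the normals of $\partial E$.

**Lemma EC.3.** *There is $c_0>0$ with the following property. Suppose*

$$w\le\tau\le H/8,\qquad H\le L\le\sqrt\tau\le c_0,\qquad\epsilon:=(H/L+\theta)^{1/2}\le t/H\le c_0 .$$

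*Suppose that $\Omega_1$ occurs, that (7) holds for the map (8), and that $E$ solves (D$_\tau$). Assume that, within $\{|x'|\le5L,\ |x_d|\le5H\}$,*

$$|g|\le6\Lambda H,\qquad\{x_d<-5H/4\}\subset E\subset\{x_d\le5H/4\}.$$

*For $|x'|<4L$, let $u(x')$ be the lowest zero of $m(x',\cdot)$ in $[-2H,2H]$. Put $\bar u(r)=\int\eta_ru$. Then*

$$\int_{|x'|<4L,\ |x_d|<2H}|v-\operatorname{sgn}(u-x_d)|\le CL^k(\tau+\epsilon^2H),\tag{9}$$

$$\frac{\bar u(L)-\bar u(2L)}H\le-\frac{\int v\,\delta_\Phi g}{c_pf(0)\Gamma}+C\Big(\frac tH+\frac{L^2}H+\frac Ht\Upsilon\Big),\tag{10}$$

*where*

$$\Gamma=t\tau HL^{k-2},\qquad\Upsilon^2=\frac{L^{5-d}\log n}{n\tau^2H^3}.$$

*Moreover, $|\delta_\Phi g|\le Ct$.*

*Proof.* The hypotheses imply that $w$, $L$ and $H^2/\tau$ are at most $\epsilon^2$. We have $|V|\le C$ and $|\nabla V|\le C/H$. Thus $|t\nabla V|\le1/2$, the map $\Phi$ is a diffeomorphism, and $|\delta_\Phi g|\le Ct$.

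*Step 1: The profile along vertical lines.* Let $q_0(r)=(1-|r/\tau|^p)_+$, whose integral is $c_p\tau$. Since $|m|\le|x_d-u|$, we have $q\ge q_0(x_d-u)$. Define

$$\Xi(x')=\frac1\tau\int_{-2H}^{2H}\big(q-q_0(x_d-u)\big)\,dx_d\ge0 .$$

Then

$$\int q\,dx_d=\tau(c_p+\Xi),\qquad\int x_d\,q\,dx_d=c_p\tau u+O(H\tau\Xi).\tag{11}$$

Apply (5), replacing $E$ by $\{x_d<0\}$ in $U=\{|x'|<4L,\ |x_d|<2H\}$. The lateral shell of half-width $2\tau$ has volume at most $C\tau HL^{k-1}$. The terms involving $v_E-v_{E'}$ are at most $CH^2L^k$. By Lemma EC.1, the collar term outside the shell is at most $C\theta(\int_Uq+\tau L^k)$. Since $f=f(0)+O(L)$, we obtain

$$\int_{|x'|<4L}\Xi\le C\epsilon^2L^k,\qquad\int_Uq\le C\tau L^k.\tag{12}$$

If $\Xi(x')<1$, all zeros on that line lie in $[u,u+2\tau]$, since a further zero would add at least $c_p\ge1$ to $\Xi$. Hence $\int|v-\operatorname{sgn}(u-x_d)|\,dx_d\le C\tau+CH\Xi$ on every line. This proves (9).

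*Step 2: The loss of margins.* Where $|x_d|\le3H$,

$$\nabla V=\begin{pmatrix}x_d\nabla^2\phi&\nabla\phi\\-\nabla\phi^\top-x_d\nabla\kappa^\top&-\kappa\end{pmatrix}.$$

The entries $\pm\nabla\phi$ cancel in the symmetric part, whose eigenvalues are therefore at least $-\kappa-CH^2/L^3$.

If the symmetric part of $\nabla\Phi$ is at least $1-\sigma$ on $B(x,r)$, then $\Phi(B(x,r))\supset B(\Phi x,(1-\sigma)r)$. In particular, a point with margin $ym\ge2\tau$ keeps zero loss. A point with $ym\le0$ already has loss one.

Collar points within $2\tau$ of $\mathcal B$ lie in $U_0=\{|x'|<3L+2\tau,\ |x_d|<3H/2\}$. For collar points we may thus take

$$\sigma=t\big(\kappa+CH^2/L^3\big)\mathbf 1_{U_0}\le C\epsilon^4 .$$

Since $(1-\sigma)^p\ge1-p\sigma$, an admissible function in (7) is

$$e=p\sigma\,(yv)_+\,\mathbf 1\{|m|<(1+\epsilon/2)\tau\}.$$

Let $U_1=U_0^\tau$. Then $U_1^{2\tau}\subset U$, so $|N_E\cap U_1|\le C\tau L^k$. Using (3), $f_\pm=f(0)+O(L)$, and the $p/\tau$-Lipschitz continuity of $v$, we get

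$$\mathbb P_ne\le f(0)\,t\int_{U_1}\kappa\,p|v|\,\mathbf 1\{|m|<(1+\epsilon)\tau\}+C\epsilon^2\Gamma .$$

Split the integration region into three parts.

- On $|x_d-u|\le\tau$, we have $|v|\le|x_d-u|^p/\tau^p$. The vertical integral of $p|v|$ is at most $c_p\tau$.
- On $\{|x_d-u|>\tau,\ |m|<(1-\epsilon)\tau\}$, we have $q-q_0\ge\epsilon$. This part has length at most $\tau\Xi/\epsilon$ on each line.
- On the rest, $|m|/\tau\in[1-\epsilon,1+\epsilon]$. By Lemma EC.1, its volume is at most $4^d|\{x\in U:|q-(1-4^{-p})|\le C\epsilon\}|$. In the latter set, either $q-q_0>\epsilon$ or $|q_0-(1-4^{-p})|\le C\epsilon$. Its length on each line is at most $\tau\Xi/\epsilon+C\epsilon\tau$.

By (12), the last two parts have volume at most $C\epsilon\tau L^k$. Therefore

$$\mathbb P_ne\le c_pf(0)\,t\tau\int\kappa\,dx'+C\epsilon\Gamma.\tag{13}$$

*Step 3: The change of density.* On $U$,

$$\det\nabla\Phi=1+t(x_d\Delta\phi-\kappa)+O(t^2/L^2),$$

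and hence

$$\delta_\Phi f=f(0)\,t\,(x_d\Delta\phi-\kappa)+O\big(t+t^2/L^2+tH/L\big).$$

Equations (11) and (12) give

$$\int q\,\delta_\Phi f=c_pf(0)\,t\tau\int(u\Delta\phi-\kappa)\,dx'+O\Big(\Gamma\big(\epsilon^2+\tfrac{L^2}H+\tfrac tH\big)\Big).\tag{14}$$

The terms involving $\kappa$ in (13) and (14) cancel. Also,

$$\int u\Delta\phi=L^{k-2}\big(\bar u(2L)-\bar u(L)\big).$$

*Step 4: The remaining terms.* On $U$, we have $|a-1|\le CtH/L^2\le C\epsilon$, and $a$ has Lipschitz constant at most $C(1+t/L^2)$. Since $\mathbb Pe\le C\Gamma$, it follows that $\mathbb P[(a-1)_+e]\le C\epsilon\Gamma$.

The function $h=(1-a)_+(\ell_E-\ell^0)$ vanishes outside $U_0$. The integrated oscillations of $\ell_E$ and $\ell^0$ over $U_1$ are at most $CwL^k$. By (4),

$$|(\mathbb P-\mathbb P_n)h|\le CwHL^k(1+t/L^2)=C\theta\Gamma(1+L^2/t)\le C\epsilon\Gamma .$$

The last term of (7) is at most $C\Gamma\Upsilon H/t$. Substitute these estimates in (7) and divide by $c_pf(0)\Gamma$ to obtain (10). ∎

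### EC.2.3. The geometry near a worst point

Consider the maps (8) with the following data. The origin $z$ belongs to a $1/n$-net of $\Sigma$, with a fixed frame whose last vector is $\nu_z$ or $-\nu_z$. The height $H\le1$ is a multiple of $1/n$. The ratios $L/H$ and $t/H$ are powers of two in $[1/n,n]$. Keep the maps with $w\le H\le L\le c_0$ and $t\le c_0H$.

There are at most $n^{d+2}$ of them. So (7) holds for all of them on an event $\Omega_2$ of probability at least $1-n^{-2}$.

We prove Theorem 1 deterministically on $\Omega_1\cap\Omega_2$. If no $K$ works, there is a sequence of sample sizes, distributions, samples in these events, parameters $\tau$, and solutions $E$, along which

$$\mathsf D(E)/\Delta_n(\tau)\to\infty .$$

All limits in the rest of EC.2 refer to this sequence. Let $H=\lceil n\mathsf D(E)\rceil/n$. Since $H$ is bounded,

$$n\to\infty,\qquad\tau\to0,\qquad\tau\le\tau^{\beta/2}=o(H),\qquad\sqrt\theta\,\log n\to0 .$$

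After exchanging labels if necessary, there is $x_0\in\bar E$ with $s(x_0)=\mathsf D(E)$. Center the coordinates at a net point $z$ within $1/n$ of a projection of $x_0$ on $\Sigma$, with last vector $\nu_z$.

**Lemma EC.4.** *Along a subsequence, $H^2/\tau\to0$, and $\xi\mapsto v(H\xi)$ converges to $\operatorname{sgn}(1-\xi_d)$ in $L^1_{\rm loc}(\mathbb R^d)$.*

*Proof. Step 1: A density estimate.* In this step, let $B_r=B(x_0,r)$ and $A(r)=|\{m>-2\tau\}\cap B_r|$. For $4\tau\le r\le\min\{H,1\}/4$, apply (5) with $E'=E\setminus B_r$.

We have $v_{E'}\le v_E$, and $g\le-cH$ where they differ. Since $w=o(H)$, the first two terms on the right of (5) have nonpositive sum. Also $N_{E'}\subset\{m>-2\tau\}\setminus B_{r-2\tau}$. Using Lemma EC.1 and absorbing the term with $\theta$, we find

$$|N_E\cap B_r|\le C\big(A(r+2\tau)-A(r-2\tau)\big).$$

Apply Sobolev's inequality to

$$h=\min\big\{1,\ (m+2\tau)_+/\tau,\ (r-|x-x_0|)_+/\tau\big\}.$$

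Lemma EC.1 gives $|\{h=1\}|\ge cA(r-3\tau)$. Hence

$$A(r-3\tau)^{1-1/d}\le C\tau^{-1}\big(A(r+3\tau)-A(r-3\tau)\big).$$

Starting from $A(\tau)=|B_\tau|$, the quantity $A^{1/d}$ therefore increases by at least $c\tau$ in each step of length $6\tau$. Thus

$$A(r)\ge cr^d\qquad\text{for }\tau\le r\le\min\{H,1\}/8.\tag{15}$$

On the other hand, (6) bounds these volumes by $C\tau/H$. So $H^{d+1}\le C\tau$, and $H\to0$. By (2), $x_0/H\to(0,\dots,0,1)$.

*Step 2: Compactness.* This step follows the usual $\Gamma$-convergence argument; compare [3]. Set

$$r=\min\{H,\tau/H\},\qquad\varepsilon=\tau/r\to0,\qquad F_j=(E-x_0)/r,$$

where $j$ indexes the sequence. Balls are now centered at $0$ in the rescaled variable. For a set $G$, define

$$\mathcal E_j(G;U)=\frac1\varepsilon\int_U\big(1-|m_G/\varepsilon|^p\big)_+\ \ge\ \int_{-1}^1(1-|\lambda|^p)\operatorname{Per}(\{m_G>\varepsilon\lambda\};U)\,d\lambda,$$

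where the inequality follows from the coarea formula.

Removing a ball in (5), and using $Hr\le\tau$, bounds $\mathcal E_j(F_j;B_R)$ for each fixed $R$. The rescaled collars thus have local volume $O(\varepsilon)$. By compactness and lower semicontinuity of perimeter [12], a subsequence satisfies $F_j\to F$ locally in measure, with

$$\liminf\mathcal E_j(F_j;U)\ge c_p\operatorname{Per}(F;U)$$

for bounded open $U$. The rescaled $v$ converges to $2\mathbf 1_F-1$. We may also assume that $f(x_0)\to f_0>0$, and that the locally bounded functions $(r/\tau)g(x_0+r\,\cdot)$ converge locally weak-$*$ to some $g_\infty$.

We claim that $F$ minimizes

$$c_pf_0\operatorname{Per}(F)-2\int_Fg_\infty\tag{16}$$

under compactly supported changes. Let $G$ have locally finite perimeter, with $G\triangle F\Subset B_R$. Take $R'>R$, where neither sphere carries perimeter. Smooth approximation and a diagonal argument give sets $G_j\to G$ with locally bounded energies and

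$$\limsup\mathcal E_j(G_j;B_{R'})\le c_p\operatorname{Per}(G;B_{R'}).$$

In $B_{R'}\setminus B_R$, the union of $F_j\triangle G_j$ and the two collars has volume $o(1)$. By averaging, some spherical shell of half-width $4\varepsilon$ in this annulus meets the union in volume $o(\varepsilon)$. Use $G_j$ inside the middle sphere of that shell, and $F_j$ outside it. Within the shell, the collar of the glued set lies in the same union, so gluing costs energy $o(1)$. Divide (5) by $\tau r^k$, pass to the limit, and let $R'\downarrow R$. This proves the claim.

By Assumption 1(III), $s(x_0+r\xi)=\mathsf D(E)+r(\xi_d+o(1))$ locally uniformly. Hence $F\subset\{\xi_d\le0\}$. By (15), $F$ has positive volume in every neighborhood of $0$.

*Step 3: The height is $o(\sqrt\tau)$.* Suppose instead that $H^2/\tau$ stays bounded below along a subsequence. Then $g_\infty\le-c'$ on $B_{1/2}$ for some $c'>0$.

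Let $S=\{\xi_d>\delta|\xi'|^2-\delta^2\}$. For small $\delta$, the set $F\cap S$ lies in $B_{1/2}$ and has positive volume. The unit normal field of the vertical translates of $\partial S$ has divergence $O(\delta)$. By the divergence theorem, for almost every such $\delta$, removing $F\cap S$ increases perimeter by at most $C\delta|F\cap S|$. It decreases the other term of (16) by at least $2c'|F\cap S|$, a contradiction.

*Step 4: Flatness.* We now have $H^2/\tau\to0$, so $r=H$ and $g_\infty=0$. Thus $F$ locally minimizes perimeter, and

$$\{\xi_d<-2\}\subset F\subset\{\xi_d\le0\}.$$

Comparison with a half-space in a cylinder gives $\operatorname{Per}(F;B_R)\le\omega_kR^k+CR^{k-1}$, where $\omega_k$ is the volume of the unit $k$-ball.

The monotonicity formula [12] states that, at a boundary point of a perimeter minimizer, the ratio $\operatorname{Per}(F;B_R)/(\omega_kR^k)$ is nondecreasing and at least one, and is constant only for a cone. Hence $F$ is a cone with vertex $0$. The inclusions force $F=\{\xi_d<0\}$ up to a null set. Translating back proves the lemma. ∎

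### EC.2.4. Proof of Theorem 1

By (2), $s=x_d+o(H)$ uniformly on $|x|\le8\sqrt\tau$. So the geometric hypotheses of Lemma EC.3 hold for $H\le L\le\sqrt\tau$, and $|u|\le(1+o(1))H$.

Let $M$ be a large power of two. Consider the scales $L=2^iMH\le\sqrt\tau$, $i\ge0$, and put

$$b(L)=1-\bar u(L)/H,\qquad\text{so that}\qquad-o(1)\le b(L)\le3 .$$

We will show that $b$ falls below a fixed negative number. Constants below do not depend on $M$.

At scale $L$, let $\alpha_L=t/H$ be the least power of two that is at least

$$(H/L+\theta)^{1/2}+(\Delta_n(\tau)/H)^{3/4}(L/\sqrt\tau)^{1/4}.$$

For large $M$ this is eventually at most $c_0$, and the resulting map belongs to our family. There are $O(\log n)$ scales, so

$$\sum_L\alpha_L\le CM^{-1/2}+o(1).\tag{17}$$

If $d\le4$, then $\Upsilon^2\le(\Delta_n(\tau)/H)^3L/\sqrt\tau$. If $d\ge5$, then $\Upsilon^2\le\log n/(n\tau^d)\le\theta^2$. In both cases, $\Upsilon\le\alpha_L^2$.

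To estimate the first term on the right of (10), put $v_0=\operatorname{sgn}(H-x_d)$ and $S=\mathcal B\cap\{x_d<H\}$. Formula (8) gives $\Phi(S)\subset S$ and

$$\{|x'|\le L/2,\ H-ct<x_d<H\}\ \subset\ S\setminus\Phi(S)\ \subset\ \{x_d\ge H-Ct\}.$$

Since $g\le-cH$ on $S\setminus\Phi(S)$ and $\int\delta_\Phi g=0$,

$$\int v_0\,\delta_\Phi g=-2\int_{S\setminus\Phi(S)}g\ \ge\ ctHL^k .$$

Next use $|\delta_\Phi g|\le Ct$, (9), $u\le(1+o(1))H$, and $\eta_{4L}\ge cL^{-k}$ on $|x'|\le3L$. They give

$$\Big|\int(v-v_0)\,\delta_\Phi g\Big|\le CtHL^k\big(b(4L)+\epsilon^2+o(1)\big).$$

Since $L^2/H=o(L^2/\tau)$, inequality (10) becomes, uniformly over the scales,

$$b(2L)\le b(L)-\frac{L^2}\tau\big(c-Cb(4L)-o(1)\big)+C\alpha_L.\tag{18}$$

Lemma EC.4 and (9) give the initial bound $b(MH)\le C/M+o(1)$. Summing (18), using only $b\le3$ and (17), yields

$$b(L)\le CL^2/\tau+CM^{-1/2}+o(1).$$

Hence there is a constant $\mu\in(0,1/4)$ such that, for all large $M$, the bracket in (18) is eventually at least $c/2$ at every scale $L\le\mu\sqrt\tau$.

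Sum (18) again, through the last such scale $L$. This scale exists because $H=o(\sqrt\tau)$, and it exceeds $\mu\sqrt\tau/2$. We obtain

$$b(2L)\le-c\mu^2/8+CM^{-1/2}+o(1).$$

For large $M$ this contradicts $b\ge-o(1)$. ∎

## Appendix EC.3: Proofs for Section 4

Write $\tau_\rho=\rho^{p/(p+1)}$.

### EC.3.1. Proof of Theorem 2

The claim is trivial when $\rho$ exceeds a fixed constant, so assume that $\rho$ is small. By Lemma 1, the optimal value of (P) is at most $R_*+C\tau_\rho<1$.

Let $E$ be a solution. Every nearly optimal $\tau$ in (D) exceeds $\rho$, so Lemma 1 applies to it and gives

$$(\rho/\tau)^p+c\min\{\tau,1\}\le C\tau_\rho .$$

The infimum is therefore attained at some $\tau\in[c\tau_\rho,C\tau_\rho]$. For large $n$, this interval lies in the range of Theorem 1. Since $E$ solves (D$_\tau$), the result follows. ∎

### EC.3.2. Proof of Theorem 3

Fix a small $\gamma>0$. Let $\zeta_0:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\zeta_0=1$ on $[-1,1]$ and $|\zeta_0'|\le1/2$. For small $L$, put $H=L^\beta$ and

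$$u_*(x')=H\,\frac{\eta(x'/L)}{\eta(0)},\qquad f=\tfrac12+\tfrac14\sin(2\pi x_d),$$

$$g=-\gamma\sin\!\Big(2\pi\big[x_d-u_*(x')\,\zeta_0(x_d/H)\big]\Big).$$

The Bayes boundary consists of the graph of $u_*$ and the plane $x_d=1/2$. The distribution belongs to $\mathcal M_\beta(\Lambda)$, with $\Lambda$ depending on $\gamma$ but not on $L$.

**(I)** Translate the bump to $\lfloor1/(4L)\rfloor$ equally spaced positions along $x_1$. The pairwise Kullback–Leibler divergences of the samples are at most $CnH^3L^k$.

No set has $\mathsf D<H/4$ under two of these distributions, since they would prescribe opposite labels at height $H/2$ above the center of either bump. Choose $L$ so that $nL^{3\beta+k}$ is a sufficiently small multiple of $\log n$. Fano's inequality gives the claim.

**(II)** Let $\tau_0=n^{-p/((p+1)d)}$ and $L=\lambda\sqrt{\tau_0}$, where the small constant $\lambda$ is chosen after $\gamma$. The condition $d>d_*$ gives

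$$nH^3L^k/\log n\to\infty.\tag{19}$$

We work on $\Omega_1$, on the event of Step 1, and on the event that (7) holds for the $O(\log n)$ deterministic maps of Steps 3 and 4. Their intersection has probability at least $1/2$. Suppose that, for some $\rho>0$, a solution $E$ of (P) has $\mathsf D(E)\le\lambda H$. We derive a contradiction.

*Step 1: The radius is at least $cn^{-1/d}$.* The set $E$ agrees with $E_*$ outside $\{|s|\le H\}$. By (4), its empirical error is at least $R_*-CH\ge1/4$.

Let $r=\delta n^{-1/d}$. The expected fraction of observations having another observation within distance $2r$ is at most $C\delta^d$. For small $\delta$, this fraction is at most $1/10$ with probability at least $9/10$.

On that event, the union of the $r$-balls about the positive observations has objective at most $(\rho/r)^p+1/10$. Optimality of $E$ forces $\rho\ge cn^{-1/d}$.

*Step 2: The dual parameter.* One constant classifier has objective at most $1/2$. Since $E$ is nontrivial, the expression in (D) tends to one as $\tau\to\infty$, so its infimum is attained at some $\tau$.

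Lemma 1 at $\tau_\rho$ and the error bound in Step 1 give $(\rho/\tau)^p\le C(H+\tau_\rho)$. Hence

$$\tau\ge c\min\{\rho H^{-1/p},\tau_\rho\}\ge n^{-1/d}\log n .$$

Lemma 1 now applies at $\tau$ too, and improves the bound to $(\rho/\tau)^p\le C\tau_\rho$. Thus $\tau\ge c\tau_0$, with $c$ independent of $\lambda$. In particular, $\theta\to0$.

Every vertical circle meets $\partial E$. By (1), (4) and monotonicity in $\tau$,

$$\tfrac12\ge\mathbb P_n\ell_{E,\tau}\ge\tfrac12-\gamma+\tfrac14\min\{\tau,\tfrac14\}-o(1).$$

Therefore $\tau\le5\gamma$.

*Step 3: The case $\tau\ge H/4$.* Let $H'\in[10\tau,20\tau)$ be a power of two, and let $t$ be a small absolute multiple of $H'$. Apply (7) to

$$\Phi(x)=\big(x',\ x_d-t\,\zeta(x_d/H')\big),$$

with $\mathcal B=\{|x_d|\le4H'\}$ and $\ell^0=\mathbf 1\{yx_d>0\}$ there. This map is a translation within $2\tau$ of the collar near $x_d=0$, and the identity near the other collar. Elsewhere it at most halves margins, so we may take $e=0$.

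Since $\partial_df\ge1$ near $x_d=0$,

$$\int q\,\delta_\Phi f\le-t\tau,\qquad\Big|\int v\,\delta_\Phi g\Big|\le C'\gamma t\tau,$$

where $C'$ does not depend on $\gamma$.

On $|x_d|\le2H'$, the function $a$ is $C$-Lipschitz and $|a-1|\le Ct$. By (4), the term with $\mathbb P-\mathbb P_n$ is $O(w\tau)=o(\tau^2)$. The last term of (7) is $O(\sqrt{\tau\log n/n})$, which is $o(\tau^2)$ by (19). For $\gamma<1/(2C')$, this contradicts (7).

*Step 4: The case $\tau<H/4$.* We have $L^2/\tau\le C\lambda^2$ and $H/L\to0$. Lemma EC.3 therefore applies with height $2H$, width $L$, and $t=\lambda H$. By (19),

$$\Upsilon^2\le\frac{\log n}{nH^3L^k}\to0 .$$

Also $|\int v\,\delta_\Phi g|\le CtHL^k$. So (10) gives

$$\frac{\bar u(L)-\bar u(2L)}H\le C\lambda+o(1).$$

But $\mathsf D(E)\le\lambda H$ implies $|u-u_*|\le2\lambda H$. The left side is thus at least

$$\frac1{\eta(0)}\int\eta(x')\big(\eta(x')-\eta(2x')\big)\,dx'-4\lambda .$$

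The integral is a positive constant, which is a contradiction for small $\lambda$.

Hence, for every radius, every solution satisfies $\mathsf D(E)>\lambda H=\lambda^{1+\beta}\,n^{-\beta p/(2(p+1)d)}$. ∎
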